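# The Price of Unbiased Estimation of Incremental Value Among Validated Biomarkers: Sharp Bias–Variance–Power Bounds in the Canonical Two-Stage Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A biomarker that passes validation is reported with an estimate of the sensitivity it adds to established markers, and selection inflates this estimate. Ganguly and Huang (2025) developed a two-stage test of incremental value for biorepository studies. They suggested that, under futility stopping, it could yield a uniformly minimum variance unbiased estimator among validated markers. We determine how closely this goal can be approached in the canonical normal model that underlies their boundaries. For their test, no conditionally unbiased estimator exists. We therefore allow a conditional bias of $\eta$ standard errors over a fixed compact interval of standardized effects. We also allow the final decision to sacrifice a fraction $\varepsilon$ of the power at a fixed alternative, while keeping the level and the futility rule. With $m=\log(1/\eta)/\log\log(1/\eta)$, we prove that for small $\eta$ and $\varepsilon$ the least conditional variance, in squared standard errors, has exact order

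$$\min\left\{m^{3/2},\ m^{1/2}\log\left(1+(m\varepsilon)^{-1/2}\right)\right\}.$$

We find the exact leading constants when $\varepsilon=0$ and when $\eta=0$. In the second case, an asymptotically optimal decision rule is built from the Airy function. The bounds are attained by explicit nonrandomized procedures that use no additional specimens. Under a local asymptotic normality assumption, the lower bounds extend to estimators computed from the raw biomarker data.

**Keywords:** Incremental value of biomarkers; Two-stage design; Conditional estimation; Selection bias; Lower bound.

## 1 Introduction

Biomarkers for early cancer detection advance through successive phases, each planned from the results of the last (Pepe et al., 2001). A validation study thus produces two things: a decision on whether a candidate adds enough sensitivity to an established marker, and an estimate of how much it adds. Only the estimates for successful candidates are carried forward, and these tend to be too large (van Zwet and Cator, 2021). When the specimens come from a scarce reference set, an independent replication may not be available to correct them.

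Our work is motivated by Ganguly and Huang (2025), who test the gain in sensitivity at a fixed specificity under a possibly misspecified logistic model. They use a two-stage design together with the specimen rotation of Wang et al. (2021). In their discussion, they propose developing a uniformly minimum variance unbiased estimator (UMVUE) of incremental value among successfully validated markers, for designs that stop for futility.

Related estimators exist. Using the conditioning idea of Cohen and Sackrowitz (1989), Pepe et al. (2009), Koopmeiners et al. (2012), Zhao et al. (2015) and Tayob et al. (2016) estimate performance given that a study *reaches* its second stage. Conditioning on *validation* is different, because the final test uses every observation. Selection of this kind can rule out unbiased estimation (see, for example, Stallard et al., 2008), and we claim no novelty for that qualitative phenomenon.

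Two remedies have been studied. One is to accept some bias. Doss and Sethuraman (1989) and Liu and Brown (1993) give general conditions under which the variance must then diverge as the bias vanishes. Low (1995) and Derumigny and Schmidt-Hieber (2023) quantify such trade-offs in other models. The other remedy is to soften the selection by holding out data or adding noise (Fithian et al., 2014; Tian and Taylor, 2018; see Neufeld et al., 2026, for a review). Kivaranovic and Leeb (2020) bound the length of conditional confidence intervals under a given Gaussian randomization. Shah and Li (2026) find the cost of unbiased evaluation of a given best-of-$N$ rule. We are not aware of earlier work that finds the rate of divergence after a significance test, or that optimizes this variance over the test and the estimator together.

This paper makes three contributions, all in the canonical normal model and with bias controlled on a fixed compact interval. First, with the test unchanged, we find the least variance compatible with a small bias, including its leading constant. Second, we do the same for exactly unbiased estimation after a small loss of power, optimizing over all final decision rules. Third, we determine the order of the least variance when both concessions are made. This reveals a regime in which the two together are much more effective than either alone.

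Section 2 formulates the problem and states the results. Section 3 illustrates them, and Section 4 discusses their scope. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Objective

Let $\Delta=ROC_f(t)-ROC_r(t)$ be the incremental value of a candidate marker, and consider testing $H_0:\Delta\le\delta_0$. Let $\sigma_N$ be the standard error of its estimate from all $N$ participants, and put $\theta=(\Delta-\delta_0)/\sigma_N$. A fraction $\lambda\in(0,1)$ of the participants is assayed in Stage 1. In the *canonical model*, the stage statistics satisfy

$$
\begin{pmatrix}Z_1\\ Z_2\end{pmatrix}\sim N\left(\begin{pmatrix}\sqrt\lambda\,\theta\\ \theta\end{pmatrix},\begin{pmatrix}1&\sqrt\lambda\\ \sqrt\lambda&1\end{pmatrix}\right).
$$

Fix a futility boundary $a\in[-\infty,\infty)$ and a level $0<\alpha<\Pr_0(Z_1>a)$. The futility-only test of Ganguly and Huang (2025) validates the marker on

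$$A^*=\{Z_1>a,\ Z_2\ge b\},\qquad {\Pr}_0(A^*)=\alpha .$$

We write $p(\theta)=\Pr_\theta(A^*)$ for its power.

A *procedure* consists of a validation event $A\subset\{Z_1>a\}$ and an estimator $T$ of $\theta$. Both may depend on $(Z_1,Z_2)$ and on further variables whose conditional law given $(Z_1,Z_2)$ is free of $\theta$. This covers randomization and additional interim looks.

Fix an alternative $\theta_1>0$ and a compact interval $I$ of positive length. We require

$$
{\Pr}_0(A)\le\alpha,\qquad {\Pr}_{\theta_1}(A)\ge(1-\varepsilon)p(\theta_1),\qquad \sup_{\theta\in I}\big|E_\theta(T\mid A)-\theta\big|\le\eta. \tag{1}
$$

For $\theta\in I$, our objective is to find

$$V_\theta(\eta,\varepsilon)=\inf\{\operatorname{Var}_\theta(T\mid A):(A,T)\text{ satisfies (1)}\}.$$

Keeping the Stage 1 rule leaves specimen use unchanged. In Result 3 of Ganguly and Huang (2025), $\varepsilon$ is then the proportional loss in the expected number of useful markers validated, when useful markers have effect $\theta_1$. Taking $a=-\infty$ covers every sequential design on the $N$ participants, with power measured against the fixed-sample test.

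Throughout, for small $\eta>0$,

$$L=\log(1/\eta),\qquad m=L/\log L .$$

### 2.2 Conditioning on completion and on validation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $Y=Z_2-b$, and define

$$
H(z)=\Pr(Z_1>a\mid Z_2=z)=\Phi\left(\frac{\sqrt\lambda z-a}{\sqrt{1-\lambda}}\right),\qquad G_\theta(x)=H(b+x)\,\phi(b+x-\theta),
$$

$$
\tau(x)=-\frac{G_0'(x)}{G_0(x)},\qquad \rho(\theta)=\frac{G_\theta(0)}{p(\theta)} .
$$

Thus $\rho(\theta)$ is the density of $Z_2$ at the critical value, given validation. The statistic $\tau(Y)=Z_2-H'(Z_2)/H(Z_2)$ is the familiar UMVUE given that Stage 2 is reached. Given validation, its bias is exactly $\rho(\theta)$ (Lemma 2).

We describe a decision rule by $F(x)=\Pr(A\mid Y=x,\ Z_1>a)$. The event $A^*$ corresponds to $F^*(x)=1\{x\ge0\}$. Any measurable $F$ with values in $[0,1]$ can be implemented without randomization by

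$$
A=\left\{Z_1>\sqrt\lambda Z_2-\sqrt{1-\lambda}\,\Phi^{-1}\big(F(Y)H(Z_2)\big)\right\}. \tag{2}
$$

Every $F$ constructed below is nondecreasing, so its level holds for all $\theta\le0$.

### 2.3 Estimation with the test unchanged

The condition $\varepsilon=0$ forces $F=F^*$, so our first result concerns the original test.

**Theorem 1.** *In the canonical model the following hold.*

*(a) No estimator is conditionally unbiased on $I$ given $A^*$. The same is true if an early efficacy boundary $b_1>a$ is added.*

*(b) For each $\theta\in I$, as $\eta\to0$,*

$$V_\theta(\eta,0)\sim\frac{8\sqrt6}{9}\,\rho(\theta)\,m^{3/2}.$$

*One estimator attains this asymptotic value simultaneously for all $\theta\in I$.*

The proof is in Appendix B. The estimator subtracts from $\tau(Y)$ a weighted polynomial of degree about $2m$ whose conditional mean approximates $\rho(\theta)$. The leading constant does not depend on $I$.

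### 2.4 Exactly unbiased estimation with a modified test

Let $\mathrm{Ai}$ be the Airy function, and let $-\nu=-1.0187\ldots$ be the largest zero of $\mathrm{Ai}'$. Define

$$
U^*(y)=\begin{cases}\mathrm{Ai}(-y)^2/\mathrm{Ai}(-\nu)^2,&y\le\nu,\\ 1,&y>\nu,\end{cases}\qquad c_A=\frac{4\nu^3}{3\sqrt3}=0.814\ldots
$$

**Algorithm 1 (validation with an unbiased estimate).**

1. Put $F(x)=U^*((x-s)/v)$. Choose $s$ and the small width $v>0$ so that the level is $\alpha$ and the power at $\theta_1$ is $(1-\varepsilon)p(\theta_1)$.
2. Stop for futility if $Z_1\le a$. Otherwise complete Stage 2 and validate according to (2).
3. For a validated marker, report $T=\tau(Y)-F'(Y)/F(Y)$, which corresponds to the incremental value $\delta_0+\sigma_NT$.

**Theorem 2.** *In the canonical model, for each $\theta\in I$, as $\varepsilon\to0$,*

$$V_\theta(0,\varepsilon)\sim c_A\,\rho(\theta)\left(\frac{\theta_1\rho(\theta_1)}{2\varepsilon}\right)^{1/2}.$$

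*Algorithm 1 attains this asymptotic value simultaneously for all $\theta\in I$. Its estimator is conditionally unbiased for every real $\theta$ and is the UMVUE given its validation event.*

The proof is in Appendix C. The lower bound covers all decision rules, including nonmonotone ones.

### 2.5 The joint trade-off

We now state our main result. Define

$$
\Psi(\eta,\varepsilon)=\min\left\{m^{3/2},\ m^{1/2}\log\left(1+(m\varepsilon)^{-1/2}\right)\right\},
$$

with the limiting values $\Psi(\eta,0)=m^{3/2}$ and $\Psi(0,\varepsilon)=\varepsilon^{-1/2}$.

**Theorem 3.** *In the canonical model there are positive constants $c,C,\eta_0,\varepsilon_0$, depending only on $(\lambda,a,\alpha,\theta_1,I)$, with the following property. If $0\le\eta\le\eta_0$, $0\le\varepsilon\le\varepsilon_0$ and $(\eta,\varepsilon)\ne(0,0)$, then*

$$c\,\Psi(\eta,\varepsilon)\le V_\theta(\eta,\varepsilon)\le C\,\Psi(\eta,\varepsilon)\qquad\text{for all }\theta\in I.$$

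*The upper bound is attained by a procedure that does not depend on $\theta$.*

The proof is in Appendix D. There are three regimes.

| Loss of power | Order of the least variance | Order-optimal decision rule |
|---|---|---|
| $\varepsilon\ge 1/(em)$ | $\varepsilon^{-1/2}$ | Algorithm 1 |
| $e^{-m}/m\le\varepsilon\le 1/(em)$ | $m^{1/2}\log\{1/(m\varepsilon)\}$ | A cutoff, with a small chance of validation below it |
| $\varepsilon\le e^{-m}/m$ | $m^{3/2}$ | The original test |

### 2.6 Estimators based on the biomarker data

An estimator may use individual marker values in addition to $(Z_1,Z_2)$. The next assumption, a local form of the canonical model, shows when this cannot help.

**Assumption 1 (Local normality).** The model for the complete data contains laws $P_{N,\theta}$, $\theta\in\mathbb R$, with incremental values $\Delta_{N,\theta}=\delta_0+\theta\sigma_N+o(\sigma_N)$. Under $P_{N,0}$, the pair $(Z_1,Z_2)$ converges in law to the canonical pair with $\theta=0$, and

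$$\log(dP_{N,\theta}/dP_{N,0})=\theta Z_2-\theta^2/2+o_P(1).$$

This is the usual least favorable path for an asymptotically linear, efficient estimator (van der Vaart, 1998, Chapter 25). It does not require a correctly specified risk model.

**Theorem 4.** *Under Assumption 1, let $A_N\subset\{Z_1>a\}$ and $\widetilde\Delta_N$ be any possibly randomized functions of the data, and let $\varepsilon<1$. Suppose that*

$$\limsup_N P_{N,0}(A_N)\le\alpha,\qquad \liminf_N P_{N,\theta_1}(A_N)\ge(1-\varepsilon)p(\theta_1).$$

*Suppose also that, for each $\theta\in I$,*

$$\limsup_N\frac{|E_{N,\theta}(\widetilde\Delta_N\mid A_N)-\Delta_{N,\theta}|}{\sigma_N}\le\eta,\qquad \limsup_N\frac{\operatorname{Var}_{N,\theta}(\widetilde\Delta_N\mid A_N)}{\sigma_N^{2}}<\infty .$$

*Then $(\eta,\varepsilon)\neq(0,0)$, and for every $\theta\in I$,*

$$\liminf_N\sigma_N^{-2}\operatorname{Var}_{N,\theta}(\widetilde\Delta_N\mid A_N)\ge V_\theta(\eta,\varepsilon).$$

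The proof is in Appendix E. Conversely, our procedures are almost everywhere continuous in $(Z_1,Z_2)$. Applied to the actual stage statistics, they therefore have the canonical conditional laws as their limits.

## 3 Illustration

**Size of the bias.** Take $a=-\infty$ and $\alpha=0.05$, so that $\rho(\theta)=\phi(b-\theta)/\Phi(\theta-b)$. The uncorrected bias is $2.06$ standard errors at the null boundary. It is $0.80$ at 50% power and $0.35$ at 80% power.

**Comparison with existing remedies.** Appendix C evaluates Algorithm 1 with $U^*$ replaced by any mean-zero, absolutely continuous distribution function $U$ for which $J(U)=\int U'^2/U$ and the variance $M(U)$ are finite. The constant $c_A$ becomes $J(U)M(U)^{1/2}$.

| Decision rule | Profile | Constant |
|---|---|---|
| Logistic randomization | Logistic | $\pi/(2\sqrt3)\approx0.907$ |
| Gaussian randomization, or a hold-out sample when $a=-\infty$ | $\Phi$ | $\int\phi^2/\Phi\approx0.903$ |
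| Algorithm 1 | $U^*$ | $c_A\approx0.814$ |

Thus the leading variance of a Rao–Blackwellized hold-out estimator can be reduced by about 10%, and no further.

**Combining the concessions.** Take $\varepsilon=L^{-2}$. Accepting only the bias gives variance of order $(L/\log L)^{3/2}$. Accepting only the loss of power gives order $L$. Accepting both gives order $(L\log L)^{1/2}$.

## 4 Discussion

In the canonical model, the UMVUE proposed by Ganguly and Huang (2025) does not exist for their test. It does exist after an arbitrarily small change to the final decision, with no further use of specimens. Theorems 1–3 give the unavoidable cost of exact and approximate unbiasedness.

The results have several limits. We assume local normality in Theorem 4 and do not derive it from conditions on the marker distributions. The results concern one candidate at a time and do not address dependence caused by reusing participants. The approximation in Theorem 1 involves iterated logarithms and is not intended for numerical planning. Median-unbiased estimation (Andrews et al., 2024) is a different criterion and is not excluded. We have not found the leading constant in the middle regime of Theorem 3, or the sharp analogue of Theorem 1(b) under efficacy stopping.

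# Supplementary Material

## A Preliminary results

Constants $c,C>0$ may change from line to line and depend only on $(\lambda,a,\alpha,\theta_1,I)$.

The statistic $Y$ is sufficient. Replacing $T$ by $E(T\mid A,Y)$ preserves its conditional mean and does not increase its conditional variance. Together with (2), this lets us identify procedures with pairs of functions $(F,T)$. Write $\|f\|^2=\int f^2FG_\theta$. Then $\Pr_\theta(A)=\int FG_\theta$, and

$$
E_\theta(T-\theta\mid A)=\frac{\int(T-\theta)FG_\theta}{\Pr_\theta(A)},\qquad E_\theta\{(T-\theta)^2\mid A\}=\frac{\|T-\theta\|^2}{\Pr_\theta(A)}.
$$

Since $-1<(\log\Phi)''<0$, we have $1\le\tau'\le1/(1-\lambda)$. The following hold for $\theta\in I\cup\{0,\theta_1\}$:

$$
\frac{G_{\theta+u}(x)}{G_\theta(x)}=e^{ux}\frac{G_{\theta+u}(0)}{G_\theta(0)},\qquad G_\theta'=-(\tau-\theta)G_\theta,\qquad ce^{-Cx^2}\le G_\theta(x)\le Ce^{-x^2/4}.
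$$

In particular, $\int(\tau-\theta)^2G_\theta\le C$. We also use

$$
\int x^{2j}e^{-x^2/4}dx\le C^{j+1}j!,\qquad \frac{C^n}{\sqrt{n!}}=\eta^{\kappa/2+o(1)}\quad\text{if }\eta\to0,\ n/m\to\kappa\in(0,\infty). \tag{3}
$$

We need three classical inequalities for a real polynomial $Q$ of degree at most $d$ (Borwein and Erdélyi, 1995).

- **(P1)** On an interval of length $r$, $\max Q^2\le(d+1)^2r^{-1}\int Q^2$.
- **(P2)** If $|Q|\le1$ on $[-R,R]$, then $|Q(z)|\le(1+2|z|/R)^d$ for complex $z$, and $|Q(x)|\le(2|x|/R)^d$ for real $|x|\ge R$.
- **(P3)** Under the same hypothesis, $|Q'(x)|\le d(R^2-x^2)^{-1/2}$ for $|x|<R$.

**Lemma 1 (Loss of power).** *If $\int FG_0\le\alpha$, then*

$$
p(\theta_1)-\int FG_{\theta_1}\ \ge\ \mathcal L(F):=\int|F-F^*|\,|1-e^{-\theta_1x}|\,G_{\theta_1}\,dx,
$$

*with equality if the level is exactly $\alpha$. Under (1) with $\varepsilon\le1$, we have $\int|F-F^*|G_\theta\le C\sqrt\varepsilon$ for all $\theta\in I$.*

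*Proof.* Let $k=G_{\theta_1}(0)/G_0(0)$, so that $kG_0=e^{-\theta_1x}G_{\theta_1}$. The left side equals

$$\int(F^*-F)(G_{\theta_1}-kG_0)+k\Big(\alpha-\int FG_0\Big).$$

Both factors in the first integral have the sign of $x$, which proves the first claim.

Under (1), $\mathcal L(F)\le\varepsilon$. The region $|x|\le\sqrt\varepsilon$ contributes at most $C\sqrt\varepsilon$ to $\int|F-F^*|G_\theta$. The region $\sqrt\varepsilon<|x|\le1$ contributes at most $C\mathcal L(F)/\sqrt\varepsilon$. By Cauchy–Schwarz, the region $|x|>1$ contributes at most $C\mathcal L(F)^{1/2}(\int G_\theta^2/G_{\theta_1})^{1/2}$. If $\varepsilon=0$, then $F=F^*$ almost everywhere. ∎

Note also that $|1-e^{-\theta_1x}|G_{\theta_1}(x)\le C|x|$, because $G_{\theta_1}-kG_0$ vanishes at zero and has a bounded derivative.

**Lemma 2 (Exact bias).** *Put $T_F=\tau-F'/F$ on $\{F>0\}$, where $F'$ is the almost everywhere derivative.*

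*(a) Suppose $F$ is nondecreasing and absolutely continuous apart from a jump of size $h\ge0$ at $s$. Then $\int(T_F-\theta)FG_\theta=hG_\theta(s)$ for every real $\theta$.*

*(b) If $(F,T)$ has zero bias on $I$, then $F$ has a locally absolutely continuous version, and $T=T_F$ almost everywhere on $\{F>0\}$.*

*Proof.* Part (a) is the identity $\int d(FG_\theta)=0$.

For (b), take $\theta$ in the interior of $I$ and define

$$
B(u)=\int(T-\theta-u)e^{ux}FG_\theta\,dx. \tag{4}
$$

For $\theta+u\in I$, this equals the bias at $\theta+u$ multiplied by $\Pr_{\theta+u}(A)G_\theta(0)/G_{\theta+u}(0)$. The function $B$ is analytic in a vertical strip around the imaginary axis and vanishes on a real interval. It therefore vanishes on the imaginary axis. Uniqueness of Fourier transforms gives $(FG_\theta)'=-(T-\theta)FG_\theta$ as distributions. The right side is integrable, and both conclusions follow. ∎

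The next lemma is a version of the higher-order information bound of Bhattacharyya (1946) that tolerates bias.

**Lemma 3 (Lower bound).** *Fix $\delta\in(0,1]$ and $C_1\ge1$, and let $\eta>0$ be sufficiently small. Suppose $(F,T)$ has bias at most $\eta$ on $I$, and $\|T-\theta\|\le L$ at some $\theta\in I$. Let $Q$ have degree at most $d$, where $1\le d\le(2-\delta)m$, and satisfy $|Q(z)|\le C_1^d$ for complex $|z|\le\sqrt d$. Then*

$$\left|\int Q'FG_\theta\right|\le\|T-\theta\|\,\|Q\|+\eta^{\delta/4}.$$

*Proof.* The function (4) is now entire, and $|B|\le C\eta$ on $I-\theta$. Its derivatives are

$$B^{(j)}(0)=\int\{(T-\theta)x^j-jx^{j-1}\}FG_\theta .$$

By Cauchy–Schwarz and (3), $|B^{(j)}(0)|/j!\le(1+L)C^{j+1}/\sqrt{j!}$.

Let $d_0=\lceil3m\rceil$. By (3), the Taylor remainder after degree $d_0$ is at most $\eta$ on $I-\theta$. The Taylor polynomial is thus bounded by $C\eta$ on this interval. By (P2) it is bounded by $C^{d_0}\eta$ on the unit disc. Cauchy's estimate gives $|B^{(j)}(0)|\le j!\,C^{d_0}\eta$ for $j\le d_0$.

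Write $Q=\sum_jc_jx^j$. Cauchy's estimate and $d\le L$ give

$$j!\,|c_j|\le C_1^d\,j!\,d^{-j/2}\le C_1^d\,d^{d/2}\le C_1^d\,\eta^{-1+\delta/2}.$$

Since $m=o(L)$, it follows that

$$\left|\int\{(T-\theta)Q-Q'\}FG_\theta\right|=\Big|\sum_jc_jB^{(j)}(0)\Big|\le(d+1)C_1^dC^{d_0}\eta^{\delta/2}\le\eta^{\delta/4}.$$

Cauchy–Schwarz completes the proof. ∎

The hypothesis $\|T-\theta\|\le L$ costs nothing below. If it fails, the conditional variance is at least $L^2-1$, which exceeds every lower bound for which we use the lemma.

For a weight $\omega$, define

$$\Lambda_n(\omega)=\sup\left\{Q(0)^2\Big/\int Q^2\omega:\ 0\ne Q,\ \deg Q\le n\right\}.$$

Let $K$ be the polynomial of degree at most $n$ such that $\int KQ\,\omega=Q(0)$ for all such $Q$. Then $K(0)=\int K^2\omega=\Lambda_n(\omega)$.

**Lemma 4 (Upper bound).** *Let $F$ be as in Lemma 2(a), with $|s|\le1$. Suppose that $0\le\omega(y)\le Ce^{-y^2/4}$, that $\int\omega>0$, and that*

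$$\omega(y)e^{\theta y}\le D\,F(s+y)\,G_0(s+y)/G_0(s)\qquad(y\in\mathbb R,\ \theta\in I).$$

*On $\{F>0\}$, define*

$$k(s+y)=\frac{hG_0(s)K(y)\omega(y)}{F(s+y)G_0(s+y)},\qquad T=T_F-k .$$

*Then, for all $\theta\in I$ and $n\ge1$,*

$$\left|\int(T-\theta)FG_\theta\right|\le\Lambda_n(\omega)^{1/2}\frac{C^n}{\sqrt{n!}},\qquad \|k\|^2\le D\,G_\theta(s)\Lambda_n(\omega).$$

*Proof.* By Lemma 2(a),

$$\int(T-\theta)FG_\theta=hG_\theta(s)\left\{1-\int K(y)e^{\theta y}\omega(y)\,dy\right\}.$$

The degree-$n$ Taylor polynomial of $e^{\theta y}$ contributes exactly $1$ to the last integral. By (3), the remainder has $L^2(\omega)$ norm at most $C^n/\sqrt{n!}$. Cauchy–Schwarz gives the first bound. The second follows from

$$\|k\|^2=h^2G_\theta(s)\int K^2\omega\cdot\frac{\omega(y)e^{\theta y}G_0(s)}{F(s+y)G_0(s+y)}\,dy.\qquad∎$$

## B Proof of Theorem 1

For part (a), the function $F^*$ has a jump. With an efficacy boundary $b_1$ and final critical value $b_2$, the probability of validation given $Z_2$ jumps at $b_2$ by $\Pr(a<Z_1<b_1\mid Z_2=b_2)>0$. Lemma 2(b) excludes an unbiased estimator in both cases.

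For part (b), let $w_q(x)=e^{-x^2/2-qx}1\{x\ge0\}$. The following lemma can be deduced from Vanlessen (2007). We give a short proof by the method of Freud (1976).

**Lemma 5.** *For each real $q$, $\Lambda_n(w_q)\sim4n^{3/2}/(3\sqrt3)$.*

*Proof.* Let $\pi_j$ be the orthonormal polynomials with positive leading coefficients, and write their recurrence as

$$x\pi_j=r_{j+1}\pi_{j+1}+d_j\pi_j+r_j\pi_{j-1}.$$

Integrating the derivatives of $\pi_j^2w_q$, $\pi_j\pi_{j-1}w_q$ and $x\pi_j^2w_q$ over $(0,\infty)$ gives

$$
\pi_j(0)^2=d_j+q,\qquad -\pi_j(0)\pi_{j-1}(0)=\frac j{r_j}-r_j,\qquad 2j+1=r_{j+1}^2+r_j^2+d_j^2+qd_j .
$$

All zeros are positive, so $\pi_j(0)\pi_{j-1}(0)<0$ and hence $r_j^2<j$. The third identity gives $d_j=O(\sqrt j)$.

Put $u_j=1-r_j^2/j\in(0,1)$ and $e_j=d_j/\sqrt j>0$. The identities imply

$$
e_j^2=u_j+u_{j+1}+o(1),\qquad u_j^2=(1-u_j)e_je_{j-1}+o(1). \tag{5}
$$

Cauchy–Schwarz for the measure $xw_q\,dx$ gives $r_j^2\le d_jd_{j-1}$. With (5), this yields $(1-u_j)^2\le u_j^2+o(1)$, so $\liminf u_j\ge1/2$. Also by (5),

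$$u_j^4=(1-u_j)^2(u_j+u_{j+1})(u_{j-1}+u_j)+o(1).$$

Along a subsequence tending to $\bar u=\limsup u_j$, we obtain $\bar u^4\le4\bar u^2(1-\bar u)^2$, so $\bar u\le2/3$. The reverse inequality holds for the positive lower limit, which is therefore at least $2/3$. Thus $u_j\to2/3$ and $d_j\sim2\sqrt{j/3}$. Finally, $\Lambda_n=\sum_{j\le n}\pi_j(0)^2=\sum_{j\le n}(d_j+q)$. ∎

Because $H$ is nondecreasing and $\tau'\ge1$,

$$
w_{b-\theta}(x)\le G_\theta(x)/G_\theta(0)\le w_{\tau(0)-\theta}(x)\qquad(x\ge0). \tag{6}
$$

**Upper bound.** Fix $\delta\in(0,1]$. Apply Lemma 4 with $F=F^*$, $s=0$, $n=\lceil(2+\delta)m\rceil$ and $\omega=w_q$, where $q=b+\max I$. By (6), its hypothesis holds with $D=1$.

By (3) and Lemma 5, the bias on $I$ is at most $\eta^{1+\delta/2+o(1)}\le\eta$. Uniformly on $I$, the variance is at most

$$\frac{(\|\tau-\theta\|+\|k\|)^2}{p(\theta)}\le(1+o(1))\,\rho(\theta)\Lambda_n(w_q).$$

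**Lower bound.** Lemma 1 forces $F=F^*$. Take $n=\lfloor(2-\delta)m\rfloor$ and $q=\tau(0)-\theta$. Write $\Lambda=\Lambda_n(w_q)$ and $Q=K/\Lambda$. Then $Q(0)=1$, and (6) gives $\|Q\|^2\le G_\theta(0)/\Lambda$.

Since $\int Q^2w_q=1/\Lambda$, we have $\int_0^{\sqrt n}Q^2\le C^n$. By (P1) and (P2), $|Q(z)|\le C^n$ for $|z|\le\sqrt n$, so Lemma 3 applies. Integration by parts and Cauchy–Schwarz give

$$
\int_0^\infty Q'G_\theta=-G_\theta(0)+O\left(\Big(\int_0^\infty Q^2G_\theta\Big)^{1/2}\right). \tag{7}
$$

Hence $\|T-\theta\|^2\ge(1-o(1))G_\theta(0)\Lambda$, and the variance is at least $(1-o(1))\rho(\theta)\Lambda$.

Apply Lemma 5 to both bounds and let $\delta\to0$. The constant is $2^{3/2}\cdot4/(3\sqrt3)=8\sqrt6/9$. Letting $\delta$ decrease slowly with $\eta$ gives one estimator for all $\theta\in I$. ∎

## C Proof of Theorem 2

For a locally absolutely continuous $u:\mathbb R\to[0,1]$ and $U=u^2$, define

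$$J(U)=4\int u'^2,\qquad M(U)=2\int|y|\,|U-F^*|\,dy .$$

For a mean-zero distribution function, these agree with the quantities in Section 3. Minimizing Fisher information through the square root is classical (Huber, 1981). Airy functions arise in this way in a different problem, on privacy noise, in Alghamdi et al. (2023).

**Lemma 6.** *If $J(U)$ and $M(U)$ are finite, then $J(U)M(U)^{1/2}\ge c_A$. Equality holds for $U^*$, which is a mean-zero distribution function.*

*Proof.* On $(-\infty,\nu]$, let $\psi(y)=\mathrm{Ai}(-y)/\mathrm{Ai}(-\nu)$. This function is positive and increasing, and $\psi''=-y\psi$. Its logarithmic derivative $r=\psi'/\psi$ satisfies $r'=-y-r^2$, $r(\nu)=0$ and $r(y)=O(|y|^{1/2})$ as $y\to-\infty$. Therefore

$$u'^2-yu^2=(u'-ru)^2+(ru^2)'.$$

Since $\int_{-\infty}^0|y|u^2<\infty$, the product $ru^2$ tends to zero along a sequence tending to $-\infty$. It follows that $\int_{-\infty}^\nu(u'^2-yu^2)\ge0$. Dropping nonnegative terms on $(\nu,\infty)$ gives

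$$\frac J4+\frac M2=\int u'^2+\int y(F^*-u^2)\ \ge\ \int_0^\nu y\,dy=\frac{\nu^2}2,$$

with equality for $U^*$.

Apply this to $u(\gamma\,\cdot)$ to obtain $\gamma J/4+M/(2\gamma^2)\ge\nu^2/2$ for every $\gamma>0$. The minimum of the left side is $3(J^2M/128)^{1/3}$. Hence $J^2M\ge16\nu^6/27=c_A^2$. For $U^*$, the minimum is attained at $\gamma=1$ and equality holds.

Finally, $(\psi'^2+y\psi^2)'=\psi^2$ gives $\int_{-\infty}^\nu\psi^2=\nu$. This says that $\int(U^*-F^*)=0$. ∎

Put $v_\varepsilon=\{2\varepsilon/(\theta_1\rho(\theta_1))\}^{1/2}$. By Lemmas 1 and 2, every procedure satisfying (1) with $\eta=0$ has

$$
\operatorname{Var}_\theta(T\mid A)=\frac{(\|F'/F\|+O(1))^2}{p(\theta)+O(\sqrt\varepsilon)}. \tag{8}
$$

**Lower bound.** Take $\varepsilon\to0$ along a sequence on which $v_\varepsilon\|F'/F\|^2/G_\theta(0)$ has a finite limit $J_0$. If no such sequence exists, there is nothing to prove. Put $u_\varepsilon(y)=F(v_\varepsilon y)^{1/2}$. This function is locally absolutely continuous, because $F'^2/F$ is locally integrable.

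For each fixed $R$, continuity of $G_\theta$ and the bound $\mathcal L(F)\le\varepsilon p(\theta_1)$ give

$$4\int_{-R}^Ru_\varepsilon'^2\le J_0+o(1),\qquad 2\int_{-R}^R|y|\,|u_\varepsilon^2-F^*|\le1+o(1).$$

A subsequence converges locally uniformly, with derivatives converging weakly in $L^2$ on compact sets. Its limit $u$ satisfies $J(u^2)\le J_0$ and $M(u^2)\le1$. Lemma 6 gives $J_0\ge c_A$. By (8), the variance is at least $(1-o(1))c_A\rho(\theta)/v_\varepsilon$.

**Upper bound.** Let $U$ be an absolutely continuous mean-zero distribution function with finite $J$ and $M$. Put $F(x)=U((x-s)/v)$. The level is continuous and strictly decreasing in $s$. For $s=\gamma v$ with fixed $\gamma$, it equals $\alpha-\gamma vG_0(0)+o(v)$ as $v\to0$. The value of $s$ giving level $\alpha$ is therefore $o(v)$.

Dominated convergence gives, uniformly in $\theta\in I$,

$$\mathcal L(F)\sim\tfrac12\theta_1G_{\theta_1}(0)M(U)v^2,\qquad \|F'/F\|^2\sim G_\theta(0)J(U)/v .$$

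By Lemma 1 and continuity, the power equals $(1-\varepsilon)p(\theta_1)$ for some $v\sim v_\varepsilon M(U)^{-1/2}$. By Lemma 2(a), $T_F$ is unbiased for every real $\theta$. By (8), its variance is asymptotic to $\rho(\theta)J(U)M(U)^{1/2}/v_\varepsilon$.

Taking $U=U^*$ gives the claimed value. By Lemma 2(b), $T_F$ is the only unbiased function of the sufficient statistic, so it is the UMVUE. ∎

## D Proof of Theorem 3

Let $\mathsf C_k$ denote the Chebyshev polynomial of the first kind of degree $k$.

### D.1 Upper bound

The key fact is that an exponentially small weight to the left of the cutoff reduces $\Lambda_n$ below $n^{3/2}$.

**Lemma 7.** *Let $1\le\ell\le n$, and define*

$$\omega_0(y)=e^{-y^2/2}\times\begin{cases}1,&y\ge0,\\ e^{-\ell}(1+ny^2)^{-2},&y<0.\end{cases}$$

*Then $\Lambda_n(\omega_0)\le C\sqrt n\,\ell$.*

*Proof.* Suppose $\deg Q\le n$ and $\int Q^2\omega_0\le1$. We bound $Q(0)^2$ in three steps.

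*Step 1: removing the rational factor.* Put $k=24n+1$, $R=k/\sqrt n$ and

$$S(y)=\left\{\frac{\mathsf C_k(y/R)}{\sqrt n\,y}\right\}^2 .$$

Since $k$ is odd, $S$ is a polynomial with $S(0)=1$. On $[-R,R]$, it satisfies

$$0\le S(y)\le\min\{1,(ny^2)^{-1}\}\le2/(1+ny^2).$$

The polynomial $\widetilde Q=QS$ has degree at most $d=49n$. The Hermite recurrence gives

$$\int y^2\widetilde Q^2e^{-y^2/2}\le4(d+1)\int\widetilde Q^2e^{-y^2/2}.$$

As $4(d+1)\le R^2/2$, at least half of $\int\widetilde Q^2e^{-y^2/2}$ comes from $[-R,R]$. Consequently,

$$
\int_{\mathbb R}\widetilde Q^2e^{-y^2/2}\le8e^\ell,\qquad \int_0^R\widetilde Q^2e^{-y^2/2}\le1. \tag{9}
$$

*Step 2: a bound in the complex plane.* Let $h_j$ be the Hermite polynomials orthonormal for $\phi$. For $0<r<1$, Mehler's formula gives

$$
\sum_{j\ge0}r^j|h_j(z)|^2=(1-r^2)^{-1/2}\exp\left\{\frac{r(\operatorname{Re}z)^2}{1+r}+\frac{r(\operatorname{Im}z)^2}{1-r}\right\}.
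$$

Take $r=1-\ell/(2n)$ and $r_0=\ell/\sqrt n\le R$. Since $r^{-d}\le e^{49\ell}$, we obtain

$$\sum_{j\le d}|h_j(z)|^2\le\sqrt{2n}\,e^{67\ell}\qquad(|z|\le3r_0).$$

Expand $\widetilde Q$ in the $h_j$ and use (9). The entire function $f(z)=\widetilde Q(z)e^{-z^2/4}$ then satisfies $|f(z)|^2\le\sqrt n\,e^{C\ell}$ on the same disc.

*Step 3: lowering the degree.* Let $f_j$ be the degree-$j$ Taylor polynomial of $f$ at zero. Cauchy's estimate gives $|f-f_j|^2\le9^{-j}\sqrt n\,e^{C\ell}$ on $[0,r_0]$. For some $j\le C\ell$, we therefore have $\int_0^{r_0}(f-f_j)^2\le1$. By (9), $\int_0^{r_0}f_j^2\le4$. Now (P1) gives

$$Q(0)^2=f_j(0)^2\le4(j+1)^2/r_0\le C\sqrt n\,\ell.\qquad∎$$

If $\eta=0$ or $m\varepsilon\ge e^{-1}$, then $\Psi\ge c\varepsilon^{-1/2}$, and Algorithm 1 gives the upper bound.

Otherwise, put $n=\lceil3m\rceil$, $\zeta=c_1m\varepsilon$ and $\ell=\log(1/\zeta)$, where $c_1\le1$ is a small constant chosen below. If $\ell>n$, which includes $\varepsilon=0$, then $\Psi\ge cm^{3/2}$, and the estimator of Theorem 1 suffices.

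It remains to treat $1\le\ell\le n$. Define

$$F(x)=\begin{cases}1,&x\ge s,\\ \zeta\{1+n(x-s)^2\}^{-2},&x<s.\end{cases}$$

The part below $s$ adds at most $C\zeta/\sqrt n$ to the level. By continuity, some $s\in[0,C\zeta/\sqrt n]$ gives level exactly $\alpha$. The loss of power is

$$\mathcal L(F)\le C\int|x|\,|F-F^*|\le C(s^2+\zeta/n)\le C\zeta/n .$$

This is at most $\varepsilon p(\theta_1)$ when $c_1$ is small. Also, $|F'/F|\le2\sqrt n$ below $s$, so $\|F'/F\|^2\le C\zeta\sqrt n$.

Let $\omega(y)=F(s+y)e^{-M_0y^2}$. For a sufficiently large constant $M_0\ge1$, the hypothesis of Lemma 4 holds with $D\le C$. Rescaling $y$ by $\sqrt{2M_0}$ and applying Lemma 7 gives $\Lambda_n(\omega)\le C\sqrt n\,\ell$.

By Lemma 1, $\Pr_\theta(A)\ge c$ on $I$. The estimator of Lemma 4 therefore has bias at most $\eta^{3/2+o(1)}\le\eta$, by (3). Its variance is at most

$$C(\|\tau-\theta\|+\|F'/F\|+\|k\|)^2\le C\sqrt n\,\ell\le C\Psi .$$

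### D.2 Lower bound

Assume first that $\eta>0$. We show that there is a constant $\ell_0$ such that, for integer $n$,

$$
\ell_0\le\ell\le n\le m/2\quad\text{and}\quad\varepsilon\le e^{-\ell}/n\qquad\Longrightarrow\qquad V_\theta(\eta,\varepsilon)\ge c\sqrt n\,\ell. \tag{10}
$$

*A test polynomial.* Define

$$D_n(w)=\frac{1-\mathsf C_n(1-2w)}{2n^2w}.$$

This is a polynomial of degree $n-1$ with $D_n(0)=1$. The substitutions $w=\sin^2\vartheta$ and $w=-\sinh^2\vartheta$ show that

$$0\le D_n(w)\le\min\{1,(n^2w)^{-1}\}\quad(0<w\le1),\qquad 0\le D_n(w)\le e^{2n\sqrt{|w|}}\quad(w<0).$$

Put $R=8\sqrt n$, $r=\ell R/(4n)$ and

$$Q(x)=D_n\left(\frac{x(x+r)}{6R^2}\right).$$

Then $Q(0)=1$ and $\deg Q\le2n$. On $[-2R,2R]$, the argument of $D_n$ lies in $[-r^2/(24R^2),1]$, so $|Q|\le e^{\ell/8}$ there. By (P3), $|Q'|\le\sqrt n\,e^{\ell/8}$ on $[-R,R]$.

On $(0,R]$, we have $Q(x)\le\min\{1,192/(\sqrt n\,\ell x)\}$. Hence

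$$\int_0^RQ^2\le\frac{384}{\sqrt n\,\ell}.$$

For $|x|\ge R$, use (P2), the inequality $(2|x|/R)^{4n}\le e^{x^2/8}$ and the bound $G_\theta\le Ce^{-x^2/4}$. These give

$$\int_{|x|>R}(Q^2+|Q'|)G_\theta\le Ce^{-7n}.$$

Finally, (P2) gives $|Q(z)|\le2^{2n}$ for $|z|\le\sqrt{2n}$.

*Application to an arbitrary procedure.* By Lemma 1,

$$\int|F-F^*|G_\theta\le Ce^{-\ell/2}/\sqrt n .$$

The preceding bounds therefore give

$$\|Q\|^2\le\frac C{\sqrt n\,\ell}+\frac{Ce^{-\ell/4}}{\sqrt n}+Ce^{-7n}\le\frac C{\sqrt n\,\ell}.$$

Using the integration by parts in (7), they also give

$$\int Q'FG_\theta=-G_\theta(0)+O\left((\sqrt n\,\ell)^{-1/2}+e^{-3\ell/8}+e^{-7n}\right).$$

For $\ell_0$ sufficiently large, the last integral has absolute value at least $G_\theta(0)/2$. Apply Lemma 3 with $\delta=1$, $d=2n$ and $C_1=2$. It yields $\|T-\theta\|^2\ge c\sqrt n\,\ell$. The variance is at least $\|T-\theta\|^2-\eta^2$, which proves (10) for small $\eta$.

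*Choice of $n$ and $\ell$.* Let $n_0=\lfloor m/2\rfloor$. There are two cases.

- If $n_0\varepsilon\le e^{-\ell_0}$, take $n=n_0$ and $\ell=\min\{n_0,\log(1/(n_0\varepsilon))\}$. Then $\sqrt n\,\ell\ge c\Psi$.
- Otherwise, take $\ell=\ell_0$ and $n=\lfloor e^{-\ell_0}/\varepsilon\rfloor\le n_0$. Then $\sqrt n\,\ell\ge c\varepsilon^{-1/2}\ge c\Psi$.

In both cases, the hypotheses of (10) hold when $\eta_0$ and $\varepsilon_0$ are small enough.

For $\eta=0$, use $V_\theta(0,\varepsilon)\ge V_\theta(\eta',\varepsilon)$ and let $\eta'\to0$. ∎

## E Proof of Theorem 4

Put $T_N=1_{A_N}(\widetilde\Delta_N-\delta_0)/\sigma_N$. For each $\theta\in I$, this sequence is eventually bounded in $L^2(P_{N,\theta})$. Assumption 1 makes $P_{N,\theta}$ and $P_{N,0}$ mutually contiguous, so $T_N$ is also tight under $P_{N,0}$.

Every subsequence therefore has a further subsequence along which $(1_{A_N},T_N,Z_1,Z_2)$ converges in law under $P_{N,0}$. Denote the limit by $(1_A,T,Z_1,Z_2)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the same vector converges under every $P_{N,\theta}$. Its limit law has density $e^{\theta Z_2-\theta^2/2}$ with respect to the limit law at zero.

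It follows that $(Z_1,Z_2)$ is canonical and that the conditional law of $(1_A,T)$ given $(Z_1,Z_2)$ is free of $\theta$. By the portmanteau theorem, $A\subset\{Z_1>a\}$ almost surely. Thus $(A,T)$ is a procedure in the sense of Section 2.1.

The validation probabilities converge, and their limits are positive because $\varepsilon<1$. For $\theta\in I$, the means of $T_N$ converge by uniform integrability. Hence $(A,T)$ satisfies (1), and Theorem 1(a) excludes $(\eta,\varepsilon)=(0,0)$.

Second moments are lower semicontinuous under weak convergence. The lower limit of the standardized conditional variances along this subsequence is therefore at least

$$\operatorname{Var}_\theta(T\mid A)\ge V_\theta(\eta,\varepsilon).$$

Since the original subsequence was arbitrary, the theorem follows. ∎
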